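# An Elementary Proof of the Goldberg–Jerrum Bound on the Vapnik-Chervonenkis Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that concepts are specified by $k$ real parameters, and that membership is decided by a boolean combination of $s$ polynomial equalities and inequalities of degree at most $d$. Goldberg and Jerrum showed that the Vapnik-Chervonenkis (V-C) dimension is then at most $2k\log(8eds)$. The difficulty in their proof lies in Warren's theorem on the signs of polynomials, which they quote. We give a complete proof, about a page long, of the slightly stronger bound $2k\log(18ds)$.

The idea is to fit each pattern of signs by minimizing a regularized squared loss. The minimizer gets at most $k$ signs wrong, and once we know which ones, at most $(2d+1)^k$ candidates for the minimizer remain. The argument uses only calculus and linear algebra. It counts no connected components and does not need Bézout's theorem.

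**Keywords:** Concept learning, Vapnik-Chervonenkis dimension, Warren's theorem, penalty functions

## 1. Introduction

The V-C dimension of a concept class governs the number of examples needed to learn it. For classes with real parameters, a standard way to bound it is theorem 2.2 of Goldberg and Jerrum (1995), the main theorem from which their other upper bounds are derived. Our purpose is to prove that theorem from first principles.

Section 1.1 fixes notation, section 1.2 reviews the existing proofs and the ideas we borrow, and section 1.3 describes what is gained. The proof is in section 2.1, and section 2.2 comments on tightness. Section 3 recalls two applications, and section 4 lists some questions.

### 1.1. Preliminary Definitions

A *concept class* $\mathcal C$ is a family of subsets of a domain $X$, whose elements are called *instances*.

**Definition.** A finite set $S\subseteq X$ is *shattered* by $\mathcal C$ if each subset of $S$ equals $S\cap C$ for some $C\in\mathcal C$. The supremum of the sizes of shattered sets is written $\mathrm{VCdim}(\mathcal C)$.

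We write $\mathcal C_{k,n}$ for a class whose concepts are represented by points $y\in\mathbb R^k$ and whose instances are represented by points $x\in\mathbb R^n$. Its *membership test* is the predicate in $(x,y)$ saying that the instance belongs to the concept.

**Definition.** Let $p=(p_1,\dots,p_m)$ be a list of real polynomials in $k$ variables. The *pattern* of $p$ at $y\in\mathbb R^k$ is the set
$$\mathrm{pos}_p(y)=\{i: p_i(y)>0\}.$$
The patterns of $p$ are the sets that arise in this way.

Degree means total degree, $\triangle$ is symmetric difference, and $\log$ has base 2. The numbers $k,d,s$ are positive integers.

### 1.2. Background

Warren (1968) proved that $m\ge k$ polynomials of degree at most $d$ in $k$ variables realize at most $(4edm/k)^k$ vectors of non-zero signs. Goldberg and Jerrum deduce their theorem from this by a perturbation and a short calculation. The denominator $k$ matters. A bound of the form $O(dm)^k$, such as one gets by applying the theorem of Milnor (1964) to the product of the polynomials, leads only to $O(k\log(kds))$.

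The proofs known to us that retain the denominator pass through connected components of algebraic sets. Warren bounds the number of regions cut out by hypersurfaces in terms of the components of their intersections, and then bounds those components. Pollack and Roy (1993) combine a perturbation with the Oleinik–Petrovsky–Thom–Milnor bound. The textbook treatment of Anthony and Bartlett (1999, chapters 7 and 8) uses Sard's theorem to make the intersections regular, an inductive count of components, and a bound that rests on Bézout's theorem. Basu and Parida (2024) give a recent account of the general method. For patterns of zeros there is a very short linear algebra proof by Rónyai, Babai and Ganapathy (2001), but it does not distinguish positive values from negative ones.

Closest to our argument is the *critical point method* of Grigoriev and Vorobjov (1988) and Renegar (1992), in the form given by Basu, Pollack and Roy (2006, chapters 12 and 13) and surveyed by Basu (2014, section 2.2). There, sign conditions are first reduced to components of perturbed algebraic sets. Each algebraic set is made bounded and deformed into a smooth hypersurface, and one takes limits of the critical points of a projection. The deformation adds high even powers of the variables, so that the critical points can be counted by reducing monomials. We borrow this use of even powers, together with the standard count (lemma 2.1 below). Shifting polynomials by small generic constants is also a standard device from this literature.

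Two further ingredients come from elsewhere. Our loss is a quadratic penalty, an idea going back to Courant (1943) and familiar from soft-margin classification (Cortes and Vapnik, 1995). Describing a labeling by a few examples and some side information is the idea of sample compression (Littlestone and Warmuth, 1986). The step that we believe to be new is to encode a pattern by the minimizer of such a loss together with its set of mistakes.

### 1.3. Summary of Results

We prove the following.

1. Any $m$ polynomials of degree at most $d$ in $k$ variables have at most $(2d+1)^k\sum_{j=0}^k\binom mj$ patterns. This implies Warren's bound as stated above.

2. If the membership test of $\mathcal C_{k,n}$ is a boolean formula with $s$ distinct polynomial predicates of degree at most $d$, then $\mathrm{VCdim}(\mathcal C_{k,n})\le 2k\log(18ds)$. Since $18<8e$, this contains the Goldberg–Jerrum theorem for all values of the parameters.

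3. If the membership test is an arithmetic algorithm with runtime $t$, then the V-C dimension is $O(kt)$. This follows from the second result by Goldberg and Jerrum's reduction.

The whole proof of the main theorem consists of lemma 2.1 and theorems 2.1 and 2.2. One unconstrained minimization replaces both geometric stages of the earlier proofs: the passage from sign conditions to algebraic sets, and the count of the components of those sets. Connectedness, transversality and limits of critical points do not arise. The minimizer need not even have the pattern it represents, because its mistakes are recorded.

## 2. Main Results

### 2.1. Upper Bounds

We need one algebraic fact.

**LEMMA 2.1** *Let $D\ge1$, and let $g_1,\dots,g_k$ be real polynomials in $y_1,\dots,y_k$ of degree less than $D$. The system $y_j^D=g_j(y)$, $1\le j\le k$, has at most $D^k$ solutions in $\mathbb R^k$.*

**Proof:** Let $Z$ be any finite set of solutions. Every function $Z\to\mathbb R$ is the restriction of a polynomial, since for $z\in Z$ the polynomial $\prod_{z'\in Z\setminus\{z\}}\|y-z'\|^2$ vanishes at all points of $Z$ except $z$. A monomial divisible by $y_j^D$ agrees on $Z$ with a polynomial of smaller degree, obtained by replacing that factor by $g_j$. By induction on the degree, the $D^k$ monomials with all exponents below $D$ therefore span the functions on $Z$. These functions form a space of dimension $|Z|$, so $|Z|\le D^k$. ■

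**THEOREM 2.1** *A list $p=(p_1,\dots,p_m)$ of real polynomials of degree at most $d$ in $k$ variables has at most*
$$(2d+1)^k\sum_{j=0}^k\binom mj$$
*patterns.*

**Proof:** Fix a finite set $W\subset\mathbb R^k$ on which every pattern of $p$ occurs.

*Step 1: shift the polynomials.* Put $f_i=p_i-\epsilon_i$. For all sufficiently small positive $\epsilon_1,\dots,\epsilon_m$, the lists $f$ and $p$ have the same pattern at each point of $W$. Choose such $\epsilon_i$ so that no $k+1$ of the $f_i$ have a common zero.

Almost every choice will do. Indeed, if the $f_i$ with $i\in I$ have a common zero and $|I|=k+1$, then $(\epsilon_i)_{i\in I}$ lies in the image of the map $(p_i)_{i\in I}:\mathbb R^k\to\mathbb R^{k+1}$, and this image has measure zero. (The map is Lipschitz on each unit cube. Cutting the cube into $N^k$ equal subcubes covers its image by $N^k$ balls, each of volume $O(N^{-k-1})$.)

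Now let
$$Q(y)=\sum_{j=1}^k y_j^{2d+2},\qquad R=\max_{w\in W}Q(w).$$
A sum of more than $k$ of the squares $f_i^2$ never vanishes, so it has a positive minimum on the compact set $\{Q\le R\}$. Hence we can fix $\lambda>0$ so small that
$$\sum_{i\in I}f_i(y)^2>\lambda R\qquad\text{whenever } |I|>k \text{ and } Q(y)\le R. \tag{1}$$

*Step 2: fit a pattern.* Let $T$ be a pattern of $p$. Call the elements of $T\triangle\mathrm{pos}_f(y)$ the *mistakes* at $y$, and define the loss
$$L(y)=\lambda Q(y)+\sum_{i\in T\triangle\mathrm{pos}_f(y)}f_i(y)^2 .$$
Index $i$ contributes $\min(f_i,0)^2$ if $i\in T$, and $\max(f_i,0)^2$ otherwise. In either case the contribution is continuously differentiable, with gradient $2f_i\nabla f_i$ where $i$ is a mistake and $0$ elsewhere. Since $L\ge\lambda Q$ tends to infinity with $\|y\|$, it has a global minimizer $z$. Let $M$ be the set of mistakes at $z$.

Some $w\in W$ has no mistakes, so
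$$\lambda Q(z)+\sum_{i\in M}f_i(z)^2=L(z)\le L(w)=\lambda Q(w)\le\lambda R.$$
Thus $Q(z)\le R$ and $\sum_{i\in M}f_i(z)^2\le\lambda R$. By (1), $|M|\le k$.

*Step 3: count.* The pair $(M,z)$ determines $T$, because $T=M\triangle\mathrm{pos}_f(z)$. There are at most $\sum_{j=0}^k\binom mj$ possibilities for $M$. Moreover, $\nabla L(z)=0$ says that $z$ solves
$$y_j^{2d+1}=-\frac1{(d+1)\lambda}\sum_{i\in M}f_i(y)\,\frac{\partial f_i}{\partial y_j}(y),\qquad 1\le j\le k. \tag{2}$$
Since $f$ and $\lambda$ were fixed before $T$ was chosen, this system depends only on $M$. Its right-hand sides have degree at most $2d-1$. By lemma 2.1, each $M$ leaves at most $(2d+1)^k$ possibilities for $z$. ■

We can now state the main theorem.

**THEOREM 2.2** *Let the membership test of $\mathcal C_{k,n}$ be a boolean formula with $s$ distinct atomic predicates, each a polynomial equality or inequality of degree at most $d$ in the $k+n$ variables. Then*
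$$\mathrm{VCdim}(\mathcal C_{k,n})\le 2k\log(18ds)<2k\log(8eds).$$

**COROLLARY 2.1** *For a family of such classes in which $s$ and $d$ grow at most exponentially with $k$ and $n$, the V-C dimension grows at most polynomially.*

The corollary is immediate, so we turn to the theorem.

**Proof:** Write each atomic predicate as a comparison of a polynomial $q_r(x,y)$ with $0$. Suppose that $\{a_1,\dots,a_v\}$ is shattered, and list the $2sv$ polynomials $\pm q_r(a_h,y)$ in the variables $y$. Their pattern at $y$ tells us whether each $q_r(a_h,y)$ is positive, negative or zero. It therefore determines which $a_h$ belong to the concept $y$, and so there are at least $2^v$ patterns.

By the binomial theorem and the inequality $e^2<8$,
$$\sum_{j=0}^k\binom{2sv}{j}\le(6s)^k\Big(1+\frac1{6s}\Big)^{2sv}\le(6s)^k e^{v/3}\le(6s)^k\,2^{v/2}.$$
As $2d+1\le3d$, theorem 2.1 gives $2^v\le(18ds)^k\,2^{v/2}$, that is, $v\le2k\log(18ds)$. ■

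This completes the proof of the main theorem. The rest of the section records its usual consequences, using the reductions of Goldberg and Jerrum.

An *arithmetic algorithm* has three kinds of instruction, each of unit cost. It may apply one of $+,-,\times,/$ to inputs, constants or earlier values, never dividing by zero. It may make a two-way jump on a comparison of a value with $0$. Finally, it may halt and output a truth value.

**THEOREM 2.3** *If the membership test of $\mathcal C_{k,n}$ is computed by an arithmetic algorithm in at most $t$ steps, then $\mathrm{VCdim}(\mathcal C_{k,n})\le k(4t+9)$.*

**COROLLARY 2.2** *A runtime polynomial in $k$ and $n$ implies a V-C dimension polynomial in $k$ and $n$.*

Again only the theorem needs an argument.

**Proof:** Unroll the algorithm into a binary tree, which has fewer than $2^t$ nodes. At a given node, each available value is a quotient $A/B$ of polynomials in $(x,y)$, with $B\ne0$ on every input that reaches the node. Inputs and constants have such representations of degree at most 1. By the usual rules for fractions, one operation at most doubles the largest degree of a numerator or denominator.

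A test is preceded by at most $t-1$ operations, and $A/B$ has the same sign as $AB$. So each test is equivalent, on the inputs that reach it, to a polynomial predicate of degree at most $2^t$. Membership is the disjunction, over accepting paths, of the conjunction of the test outcomes along the path. Theorem 2.2 with $s,d\le2^t$ gives the bound $2k(2t+\log18)\le k(4t+9)$. ■

**Remarks:**

1. For $m\ge k$ we have $\sum_{j=0}^k\binom mj\le(m/k)^k(1+k/m)^m\le(em/k)^k$. Theorem 2.1 thus allows at most $(3edm/k)^k$ vectors of non-zero signs. Applied to the list $\pm p_i$, it allows at most $(6edm/k)^k$ sign vectors with zeros permitted. This recovers both counting statements used by Goldberg and Jerrum. We claim no record for the constants; see Anthony and Bartlett (1999) and Basu, Pollack and Roy (2009) for sharper estimates.

2. The term $\lambda Q$ serves three purposes. It makes the minimum exist, it confines the minimizer to the set on which (1) holds, and it supplies the left-hand sides of (2).

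Goldberg and Jerrum also draw a corollary for quantified formulas, by combining their main theorem with the following result. We use it only for that corollary, and do not claim to simplify it.

**THEOREM 2.4** *(Renegar, 1992) Consider a prenex first-order formula over the reals with $l\ge1$ free variables, $\omega$ quantifier blocks of sizes $n_1,\dots,n_\omega$, and at most $m$ polynomial predicates of degree at most $d$, where $m,d\ge2$. It is equivalent to a quantifier-free formula in which both the number and the degrees of the predicates are at most $(md)^{2^{O(\omega)}l\,n_1\cdots n_\omega}$.*

**COROLLARY 2.3** *If the membership test of $\mathcal C_{k,n}$ is such a formula, then*
$$\mathrm{VCdim}(\mathcal C_{k,n})\le2^{O(\omega)}\,k(k+n)\,n_1\cdots n_\omega\log(md).$$
*This is polynomial in $k$ and $n$ when $\omega$ is fixed, the $n_r$ are polynomially bounded, and $m$ and $d$ are exponentially bounded.*

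**Proof:** Apply theorem 2.4 with $l=k+n$, and then theorem 2.2. ■

### 2.2. Lower Bounds

The elementary method loses nothing in order of growth. Goldberg and Jerrum (1995, theorems 2.5 and 2.6) construct classes of V-C dimension $\Omega(k\log(sd))$ defined by formulas with $d\ge2$, and classes of V-C dimension $\Omega(kt)$ defined by algorithms with $t>k$.

The dependence on $m$ in theorem 2.1 can be checked directly. If $k$ divides $m$, the $m$ linear polynomials $y_j-r$, with $1\le j\le k$ and $1\le r\le m/k$, have $(m/k+1)^k$ patterns. The upper bound from remark 1 is $(3em/k)^k$.

## 3. Applications

The two examples below are due to Goldberg and Jerrum. Both now have proofs that need no real algebraic geometry.

### 3.1. Neural Nets

Consider a feedforward net with one adjustable weight per edge and one adjustable threshold per unit, $k$ parameters in all. Let every unit apply a fixed piecewise rational function with finitely many pieces, and classify an input by the sign of the output. An arithmetic algorithm evaluates the net in $O(k)$ steps. By theorem 2.3 the V-C dimension is $O(k^2)$, whatever the depth.

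### 3.2. Geometrical Classes

A union of $m$ balls in $\mathbb R^n$ is described by $k=m(n+1)$ parameters, and membership is a disjunction of $m$ quadratic inequalities. Theorem 2.2 bounds the V-C dimension of this class by $2m(n+1)\log(36m)$.

## 4. Open Problems

Corollary 2.3 still depends on quantifier elimination. Can a suitable loss function give a direct proof, even for a single block of existential quantifiers?

Steps 1 and 2 of the proof of theorem 2.1 apply to arbitrary continuously differentiable functions. Polynomials are needed only to count the solutions of (2). A comparably simple count for functions built from exponentials would give an elementary route to the polynomial bounds of Karpinski and Macintyre (1997) for sigmoidal nets.
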